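\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{prob}[thm]{Problem}

\newcommand{\E}{\mathbb E}
\newcommand{\Rbb}{\mathbb R}
\newcommand{\Cbb}{\mathbb C}
\newcommand{\Zbb}{\mathbb Z}
\newcommand{\Tbb}{\mathbb T}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Rc}{\mathcal R}
\newcommand{\sig}{\operatorname{sig}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\ran}{\operatorname{range}}

\begin{document}
\title{Minimal Reciprocal Realizations of Periodic ARMA Processes with a Long Period}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On the integer line, the least dimension of a state-space model of a stationary process is a Hankel rank. For a process of period $N$ the natural state is reciprocal rather than Markov, and its dimension is at least $n$, half of a Hankel rank. We show that this bound need not be attained, and we find the least dimension exactly for full-rank vector processes with a rational spectral density. The excess over $n$ is given by the signed zero crossings of the density \emph{between} the frequencies $2\pi k/N$. There are three different formulas: one for stationary realizations and one for stationary internal realizations, both for $N\ge 12n$, and one for arbitrary time-varying realizations, for $N\ge 4n^2$. In contrast with the classical theory, requiring the state to be stationary can nearly double its dimension. For $N\ge12n$ we also parametrize all stationary realizations of dimension $n$. The results are applied to circulant covariance extension and smoothing.
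\end{abstract}

\section{Introduction}

Stochastic realization is the construction of state-space models of a process from its covariances. For stationary processes on the integer line it is a classical and complete theory; see \cite{Akaike,LPBook}. Data on a finite interval lead instead to periodic processes. For these, circulant rational covariance extension \cite{CFPP,LP,LMP} provides bilateral ARMA models, but it does not provide a state.

Picci and Zhu \cite{PZ} use spectral factorization to obtain recursive periodic models, which they apply to smoothing. They point out a difficulty. A pseudo-polynomial that is positive at the frequencies of the process may be negative between them, and it then has no spectral factor of the same degree. They assume that the period is long enough to exclude this. One may ask whether the behavior between the frequencies matters only for the factorization method, or whether it restricts every possible state-space model. We shall see that it determines the size of the smallest one.

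A circle has to be cut at two points to separate it, so the natural state of a periodic process is a \emph{reciprocal} process \cite{LFK}. The realization problem with a reciprocal state goes back to Krener \cite{Krener}. Sand \cite{Sand} studied the geometry of such realizations on the circle, and Chiuso, Ferrante and Picci \cite{CFP} proposed them as models of textures. Carli, Ferrante, Pavon and Picci \cite{CFPP} characterized the periodic processes of autoregressive type. They observed that these are functions of a reciprocal state, through a model which is in general not minimal. To our knowledge, the least dimension of a reciprocal realization has not been determined.

In this paper we determine it for every full-rank periodic vector process with a rational spectral density, provided that the period exceeds an explicit bound depending only on the degree (Theorem~\ref{main}). Three basic facts of the classical theory fail on the circle. The least dimension is not determined by the Hankel rank, it need not be attained by a stationary state, and the least stationary dimension need not be attained by a state which is a function of the output. Our lower bounds also cover singular reciprocal processes, whose covariance matrix has no inverse.

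Several tools come from earlier work. The invariant that we use is a matrix Cauchy index \cite{BA}, equivalently a sum of sign characteristics \cite{GLR}. Splitting the state into zero dynamics and external noise follows the theory on the line \cite{LMiP}. In deterministic model reduction, Dorschky, Reis and Voigt \cite{DRV} add states to repair the sign characteristics of zeros and recover a second-order system, and our construction uses a similar device. The linear algebra in Lemma~\ref{lagr} is close to results on indefinite Riccati inequalities \cite{Barabanov} and higher-rank numerical ranges \cite{LiSze}.

The paper is organized in the following way.

Section~\ref{SecLine} recalls the results on the integer line. Section~\ref{SecCircle} formulates the periodic problem and states the main theorems.

The realizations are constructed in Section~\ref{SecConstr}, and Section~\ref{SecMin} shows that there are no smaller ones.

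Section~\ref{SecAppl} gives an application to covariance extension and smoothing, and some examples. Two appendices contain the proofs of the lemmas on Hermitian pencils and Lagrangian subspaces.

\subsection*{Symbols}
Processes are real and have zero mean. Only covariances matter, so we take them jointly Gaussian. Spans of random variables are complex, with inner product $\langle a,b\rangle=\E\,\bar ab$, and $\vee$ is the sum of subspaces. The numbers of positive and negative eigenvalues of a Hermitian matrix are $\nu_+$ and $\nu_-$, and $\sig=\nu_+-\nu_-$. The total variation of a step function is denoted by $\TV$.

The letter $J$ denotes a real matrix of even size $2q$ with $J^\top=-J=J^{-1}$. A subspace of $\Rbb^{2q}$ is \emph{Lagrangian} if it has dimension $q$ and $u^\top Jv=0$ on it. A \emph{Lagrangian frame} is a $2q\times q$ matrix $L$ whose range is Lagrangian. Note that then $\ker L^\top=\ran JL$.

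The period is $N\ge3$. We put $\theta_k=2\pi k/N$, $\zeta_k=e^{i\theta_k}$ and $\Tbb_N=\{\zeta_0,\dots,\zeta_{N-1}\}$. A symbol $F(\zeta)=\sum_{k\in\Zbb_N}F_k\zeta^{-k}$ on $\Tbb_N$ defines the block-circulant operator $(\mathbf Ff)(t)=\sum_rF_{t-r}f(r)$, written in boldface. The symbol $z$ acts as the forward shift.

\section{The stochastic realization problem on the integer line}\label{SecLine}

We recall the classical problem for comparison. Let $y$ be a stationary process on $\Zbb$ with a rational spectral density and covariance lags $\Sigma_k=\E\,y(t+k)y(t)^\top$.

\begin{prob}\label{ProbLine}
Find a Markov process $x$ of least dimension such that $y(t)=C_tx(t)$ for some matrices $C_t$.
\end{prob}

The covariance between $\{y(r);\,r\le t\}$ and $\{y(r);\,r\ge t\}$ factors through $x(t)$. Hence the dimension is at least the rank of the Hankel matrix $[\Sigma_{j+k}]_{j,k\ge0}$. This bound is attained by a basis of the predictor space, which is stationary and is a linear function of $y$. The minimal stationary solutions are parametrized by a linear matrix inequality, or in the regular case by a Riccati inequality \cite{Akaike,LPBook}.

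\section{The stochastic realization problem for periodic processes}\label{SecCircle}

Let $y$ be an $m$-dimensional stationary process on $\Zbb_N$, with spectral density $\Phi(\zeta)=\sum_{k\in\Zbb_N}\Sigma_k\zeta^{-k}$. The following assumption is in force throughout.

\smallskip
\noindent\textbf{Assumption.} \emph{The density is the restriction to $\Tbb_N$ of a real rational matrix $\Phi(z)=\Phi(z^{-1})^\top$, which is finite and positive definite at each point of $\Tbb_N$.}
\smallskip

Elsewhere on the unit circle $\Phi$ may have poles, zeros of any multiplicity, and negative eigenvalues. Define
\begin{equation}\label{defn}
\sigma(z)=\tfrac14(2-z-z^{-1}),\qquad 2n=\text{McMillan degree of }\sigma\Phi,\qquad p=n-m .
\end{equation}
Lemma~\ref{rep} shows that $p$ is a nonnegative integer. For scalar $\Phi=P/Q$ with coprime symmetric pseudo-polynomials, $n=\max\{\deg Q,\deg P+1\}$. If $N>4n$, the process has no other rational extension with the same or a smaller $n$, since a nonzero rational function of degree at most $4n$ cannot vanish on $\Tbb_N$.

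For a process $x$ on $\Zbb_N$, let $\X_t$ be the span of the components of $x(t)$, and for integers $r\le t$ put $\X[r,t]=\X_r\vee\dots\vee\X_t$. The process is \emph{reciprocal} if, whenever $r\le t\le r+N$,
\begin{equation}\label{recip}
u\in\X[r,t],\quad u\perp\X_r\vee\X_t\quad\Longrightarrow\quad u\perp\X[t,r+N].
\end{equation}
That is, two complementary arcs are conditionally independent given their endpoints.

A \emph{realization} of $y$ of dimension $d$ is an $\Rbb^d$-valued reciprocal process $x$ such that $y(t)=C_tx(t)$ for some matrices $C_t$. It is \emph{stationary} if $x$ is stationary and $C_t$ is constant. It is \emph{internal} if $x$ is a linear function of $y(0),\dots,y(N-1)$. We do not require $x$ to have full rank.

\begin{prob}\label{ProbCircle}
Find the least dimension of a realization of $y$, of a stationary realization, and of a stationary internal realization.
\end{prob}

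The covariance between $(y(0),\dots,y(t))$ and $(y(t),\dots,y(N))$ is, up to ordering, a block Hankel matrix. We shall see in Section~\ref{SecMin} that it has rank $2n$ for $2n-1\le t\le N-2n+1$. By \eqref{recip} this rank is at most $2d$. Thus $d\ge n$ when $N\ge4n-2$, and Section~\ref{SecLine} would suggest that all three answers are $n$.

\subsection*{The crossing function and the least dimension}

Call $\theta$ \emph{regular} if $\Phi^{-1}$ has no pole at $e^{i\theta}$. The \emph{crossing function} $\omega$ is the step function on the regular points of $[0,2\pi]$ with $\omega(0)=0$ and with the following jumps. At a point $\theta^\circ$ which is not regular, count the eigenvalues of $\Phi(e^{i\theta})$ that tend to zero through negative values as $\theta\downarrow\theta^\circ$, and subtract the same count for $\theta\uparrow\theta^\circ$.

So $\omega$ goes up by one when an eigenvalue crosses zero downwards, and down by one when an eigenvalue crosses zero upwards. Changes of sign through a pole are ignored. If $\Phi$ has no poles on the unit circle, then simply $\omega(\theta)=\nu_-(\Phi(e^{i\theta}))$. Define
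\begin{align}
\delta_{\rm gen}&=\max_{\varphi}\ \sum_{k=0}^{N-1}\big[\omega(\theta_k+\varphi)-\omega(\theta_k)\big],\label{dg}\\
\delta_{\rm st}&=\sum_{k=0}^{N-1}\ \max_{\varphi}\big[\omega(\theta_k+\varphi)-\omega(\theta_k)\big],\label{ds}\\
\delta_{\rm int}&=\tfrac12\TV(\omega).\label{di}
\end{align}
The maxima are over those $\varphi\in(0,2\pi/N)$ for which the arguments are regular.

\begin{thm}\label{main}
Under the Assumption, $0\le\delta_{\rm gen}\le\delta_{\rm st}\le\delta_{\rm int}\le n-m$, and the following hold.
\begin{enumerate}
\item If $N\ge4n^2$, the least dimension of a realization is $n+\delta_{\rm gen}$.
\item If $N\ge12n$, the least dimension of a stationary realization is $n+\delta_{\rm st}$.
\item If $N\ge12n$, the least dimension of a stationary internal realization is $n+\delta_{\rm int}$.
\end{enumerate}
Realizations of these three kinds and dimensions exist for every $N\ge3$.
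\end{thm}

\subsection*{Hamiltonian representation of the inverse spectral density}

We use the variable $s=(z+1)/(z-1)$, for which $\sigma=1/(1-s^2)$. At $z=e^{i\theta}$ we have $s=i\lambda(\theta)$, where $\lambda(\theta)=-\cot(\theta/2)$ increases from $-\infty$ to $\infty$ on $(0,2\pi)$.

Call a real symmetric matrix $H$ of even size \emph{admissible} if the Hermitian matrix $H+i\lambda(\theta_k)J$ is nonsingular for $k=1,\dots,N-1$. Wherever the pencil is nonsingular put
\[
\omega_H(\theta)=\tfrac12\sig\big(H+i\lambda(\theta)J\big),\qquad \omega_H(0)=\omega_H(2\pi)=0 .
\]
This function vanishes near $0$ and $2\pi$. Complex conjugation gives $\omega_H(2\pi-\theta)=\omega_H(\theta)$.

\begin{lemma}\label{rep}
There are real matrices $R_0=R_0^\top$, $R_1=-R_1^\top$, $B$, and an admissible $H$ of size $2p$, such that
\begin{equation}\label{eqrep}
(1-s^2)\,\Phi(z)^{-1}=R_0+sR_1-s^2\Phi(1)^{-1}-B^\top(H+sJ)^{-1}B
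\end{equation}
and
\begin{equation}\label{minimal}
\ker(H+sJ)\cap\ker B^\top=\{0\}\qquad\text{for all }s\in\Cbb .
\end{equation}
Moreover $\omega=\omega_H$ and $\TV(\omega)\le2p$.
\end{lemma}

The proof is in Appendix~\ref{AppA}. Since $\omega(2\pi)=0$, the number $\delta_{\rm int}$ is the sum of the upward jumps of $\omega$. The inequalities in Theorem~\ref{main} follow.

To each admissible $H$ we attach two symbols. With $D(z)=(z-1)H+(z+1)J$, which is nonsingular on $\Tbb_N$, they are
\begin{align}
F(z)&=(H+sJ)^{-1}=(z-1)D(z)^{-1},\label{defF}\\
K(z)&=(1-s^2)F(z)-sJ=D(z)^{-1}\big[(z-1)I-(z+1)HJ\big].\label{defK}
\end{align}
Both are Hermitian on $\Tbb_N$ and have real coefficients, so that $K_{-k}=K_k^\top$. Also $F(1)=0$ and $K(1)=JHJ$.

The next theorem is the periodic counterpart of the parametrization by a Riccati inequality. Two stationary realizations are \emph{equivalent} if, after a constant change of basis in the state, they have the same joint distribution with $y$.

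\begin{thm}\label{param}
Let $N\ge12n$, and let $H,B$ be as in Lemma~\ref{rep}. The equivalence classes of stationary realizations of dimension $n$ correspond bijectively to the Lagrangian subspaces $\Lc\subset\Rbb^{2p}$ on which the quadratic form $H$ is nonpositive. If $L$ is a Lagrangian frame with $\ker L^\top=\Lc$, the corresponding realization is
\begin{equation}\label{statx}
x(t)=\begin{bmatrix}y(t)\\ L^\top(\mathbf FBy)(t)+\eta(t)\end{bmatrix},
\end{equation}
where $\eta$ is stationary, independent of $y$, and has spectral density $L^\top K(\zeta)L$. It is internal if and only if the form $H$ vanishes on $\Lc$, and it has full rank if and only if the form is negative definite on $\Lc$.
\end{thm}

When $\Lc$ is the graph of a symmetric matrix $X$ in symplectic coordinates, the condition reads $H_{11}+H_{12}X+XH_{21}+XH_{22}X\le0$. Here $H_{22}$ need not be semidefinite.

\subsection*{Three lemmas}

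The first lemma links the crossing function to the symbol $K$. It is proved in Appendix~\ref{AppA}.

\begin{lemma}\label{inertia}
Let $H$ be admissible of size $2q$.
\begin{enumerate}
\item Let $\varphi_0,\dots,\varphi_{N-1}\in(0,2\pi/N)$ be such that every $\omega_H(\theta_k+\varphi_k)$ is defined. There are $\tau\in\Rbb$ and $\alpha_k>0$ with
\begin{equation}\label{eqinertia}
\nu_-\Big(i\tau J+\sum_{k=0}^{N-1}\alpha_kK(\zeta_k)\Big)=q+\sum_{k=0}^{N-1}\big[\omega_H(\theta_k+\varphi_k)-\omega_H(\theta_k)\big].
\end{equation}
If all $\varphi_k$ equal $\varphi$, the matrix on the left can be taken to be $i\cot(N\varphi/2)J+K_0$.
\item Let $N>2q$. A subspace of $\Cbb^{2q}$ on which the Hermitian forms $iJ$ and $K(\zeta)$, $\zeta\in\Tbb_N$, all vanish has codimension at least $q+\frac12\TV(\omega_H)$.
\end{enumerate}
\end{lemma}

The second lemma is proved in Appendix~\ref{AppB}.

\begin{lemma}\label{lagr}
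Let $H$ be real symmetric of size $2q$.
\begin{enumerate}
\item If $\sig(H+i\lambda J)\le0$ for all but finitely many real $\lambda$, the form $H$ is nonpositive on some Lagrangian subspace.
\item If $\sig(H+i\lambda J)=0$ for all but finitely many real $\lambda$, the form $H$ vanishes on some Lagrangian subspace.
\end{enumerate}
\end{lemma}

The third describes $K$ in the time domain.

\begin{lemma}\label{kernel}
Let $H$ be admissible and $H+J$ nonsingular. Then $V=(H+J)^{-1}(H-J)$ and $G=K_0-J$ are nonsingular, $VJV^\top=J$, and
\begin{equation}\label{eqkernel}
K_k=V^kG\quad(0<k<N),\qquad V^NG=G^\top,\qquad VGV^\top=G .
\end{equation}
\end{lemma}

\begin{proof}
We have $H-J=(H+J)^\top$ and $(H-J)J(H+J)=HJH+J=(H+J)J(H-J)$. Hence $V$ is nonsingular and $VJV^\top=J$. By \eqref{defK}, $W=\mathbf Kh$ is equivalent to
\[
(H+J)(W+Jh)(t+1)=(H-J)(W-Jh)(t),\qquad t\in\Zbb_N .
\]
Taking for $h$ an impulse at $t=0$ gives $K_k=V^kG$ for $0<k<N$, and $V^NG=K_0+J=G^\top$. So $(V^N-I)G=2J$. It follows that $G=2(V^N-I)^{-1}J$ is nonsingular and that $VGV^\top=G$.
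\end{proof}

\section{Construction of the realizations}\label{SecConstr}

All our realizations come from one formula. In this section the pair $(H,B)$ need not satisfy \eqref{minimal}.

\begin{prop}\label{constr}
Let \eqref{eqrep} hold with $H$ admissible of size $2q$. Let $L_t$, $t\in\Zbb_N$, be Lagrangian frames such that
\begin{equation}\label{psd}
\big[L_t^\top K_{t-r}L_r\big]_{t,r\in\Zbb_N}\ge0 ,
\end{equation}
and let $\eta$ be independent of $y$ with this covariance matrix. Put $\xi(t)=L_t^\top(\mathbf FBy)(t)+\eta(t)$. Then $x=(y,\xi)$ is reciprocal, and so is a realization of dimension $m+q$.
\end{prop}

\begin{proof}
Consider a variable $u=\sum_t[f(t)^\top y(t)+g(t)^\top\xi(t)]$ and put $h(t)=L_tg(t)$. Then $\E\,y(t)u=Y(t)$ and $\E\,\xi(t)u=L_t^\top W(t)$, where
\begin{equation}\label{resp}
\boldsymbol\Phi^{-1}Y=f+B^\top\mathbf Fh,\qquad W=\mathbf FBY+\mathbf Kh .
\end{equation}
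We rewrite these equations in local form. Put $W^\pm=W\mp Jh$ and $\Delta(t)=W^-(t+1)-W^+(t)$, and note that $L_t^\top W^\pm(t)=L_t^\top W(t)$. By \eqref{defF} and \eqref{defK}, the second equation in \eqref{resp} is equivalent to
\begin{align}
(H+J)W^-(t+1)-(H-J)W^+(t)&=B\,[Y(t+1)-Y(t)],\label{edge}\\
W^-(t)-W^+(t)&=2JL_t\,g(t).\label{vertg}
\end{align}
Multiplying \eqref{eqrep} by $\sigma$ gives $\Phi^{-1}=R-\sigma B^\top FB$, where $R(z)$ is a pseudo-polynomial of degree at most one. As $F=\sigma(K+sJ)$, the first equation in \eqref{resp} becomes $f=RY-B^\top\sigma(W+sJh)$. Since $\sigma(W+sJh)=-\frac14(1-z^{-1})\Delta$, this is
\begin{equation}\label{vertf}
(\mathbf RY)(t)+\tfrac14B^\top[\Delta(t)-\Delta(t-1)]=f(t).
\end{equation}
These steps are reversible. Any $(Y,W^-,W^+)$ satisfying \eqref{edge}--\eqref{vertf} gives the covariances of $x$ with the variable whose coefficients are $(f,g)$.

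Now fix $r<t<r+N$. Let $(f,g)$ be supported in $[r,t]$, and let $u\perp\X_r\vee\X_t$. For $j=r,t$ we then have $Y(j)=0$ and $W^\pm(j)\in\ker L_j^\top=\ran JL_j$. Truncate the solution by setting $Y(j)$, $W^+(j)$ and $W^-(j+1)$ to zero for $t\le j<r+N$.

Equation \eqref{edge} still holds at all times. Equations \eqref{vertg} and \eqref{vertf} hold with the same $(f,g)$, except at the times $r$ and $t$. There they hold with new coefficients, because the left side of \eqref{vertg} remains in $\ran JL_j$. So the truncated solution belongs to a variable $u'$ with $u'-u\in\X_r\vee\X_t$, and by construction $u'\perp\X[t,r+N]$. Both $u$ and $u'$ are orthogonal to $\X_r\vee\X_t$. Therefore $u=u'$, which proves \eqref{recip}.
\end{proof}

It remains to find frames satisfying \eqref{psd}.

\subsection*{Constant and time-varying frames}

\begin{lemma}\label{constframe}
Let $H$ be admissible with $\omega_H(\theta_k)=0$ for all $k$, and let $L$ be a Lagrangian frame. If the form $H$ is nonpositive on $\Lc=\ker L^\top$, then $L^\top K(\zeta)L\ge0$ on $\Tbb_N$. These matrices are zero if the form vanishes on $\Lc$, and positive definite if it is negative definite on $\Lc$.
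\end{lemma}

\begin{proof}
At $\zeta=1$ we have $L^\top K(1)L=-(JL)^\top H(JL)$, and $\ran JL=\Lc$. At another point of $\Tbb_N$ we have $L^\top KL=(1+\lambda^2)L^\top A^{-1}L$, where $A=H+i\lambda J$ has $q$ eigenvalues of each sign. On the complexification of $\Lc$ the forms $A$ and $H$ agree.

For $g\ne0$, the vector $w=A^{-1}Lg$ is $A$-orthogonal to $\Lc$, and $w^*Aw=g^*L^\top A^{-1}Lg$. If this number were negative, $w$ and $\Lc$ would span an $A$-nonpositive subspace of dimension $q+1$, which is impossible. If $H$ is negative definite on $\Lc$, the same argument excludes $w^*Aw=0$. If $H$ vanishes on $\Lc$, apply the first argument to both $A$ and $-A$.
\end{proof}

\begin{lemma}\label{varframe}
Let $H$ be admissible, and suppose that $\sum_k[\omega_H(\theta_k+\varphi)-\omega_H(\theta_k)]\le0$ for all $\varphi\in(0,2\pi/N)$ at which the sum is defined. Then there are Lagrangian frames satisfying \eqref{psd}.
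\end{lemma}

\begin{proof}
By Lemma~\ref{inertia}, $\nu_-(K_0+i\tau J)\le q$ for all but finitely many $\tau$. Lemma~\ref{lagr}, applied to $-K_0$, gives a Lagrangian frame $L$ with $\Gamma:=L^\top K_0L\ge0$.

It is enough to find frames for a sequence of admissible matrices tending to $H$. Indeed, \eqref{psd} is preserved when the frames are orthonormalized, orthonormal Lagrangian frames form a compact set, and $K$ is continuous in $H$.

Replace $H$ by $H-\epsilon I$. The derivative of $K(\zeta)$ with respect to $\epsilon$ is $I$ at $\zeta=1$, and $(1+\lambda^2)F(\zeta)^2>0$ at the other points of $\Tbb_N$. So $\Gamma>0$ for small $\epsilon>0$. After a further small perturbation, $H+J$ and $L^\top V^NJL$ are nonsingular as well. To see this, note that their determinants are rational in $H$ and are not identically zero: for $H=\alpha I$ we have $V=e^{\beta J}$ with $\beta=-2\arctan(1/\alpha)$, and $L^\top V^NJL=-\sin(N\beta)L^\top L$.

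Put $A_0=L$ and $A_N=(V^\top)^NLS$, with the nonsingular matrix $S$ chosen so that $-2A_0^\top JA_N=I$. For $0\le t<N$ define
\[
A_t=\Big(1-\frac tN\Big)A_0+\frac tNA_N,\qquad S_t=\Big(1-\frac tN\Big)I+\frac tNS,\qquad L_t=(V^\top)^{-t}A_t .
\]
Since $A_0^\top JA_N$ is symmetric and nonsingular, the $A_t$ are Lagrangian frames, and hence so are the $L_t$. From \eqref{eqkernel} and $G=G^\top-2J$ we obtain
\[
A_0^\top GA_0=\Gamma,\quad A_N^\top GA_0=S^\top\Gamma,\quad A_N^\top GA_N=S^\top\Gamma S,\quad A_0^\top GA_N=\Gamma S+I .
\]
Therefore, for $0\le r\le t<N$,
\[
L_t^\top K_{t-r}L_r=A_t^\top GA_r=S_t^\top\Gamma S_r+\frac rN\Big(1-\frac tN\Big)I .
\]
The first term is a positive semidefinite kernel. The second is the covariance of a Brownian bridge.
\end{proof}

\subsection*{Proof of existence in Theorem~\ref{main}}

Start from the pair $(H,B)$ of Lemma~\ref{rep}. Let $\vartheta\in(0,\pi)$ be different from all $\theta_k$. Append the diagonal block $\pm\cot(\vartheta/2)I_2$ to $H$, a $2\times2$ block to $J$, and two zero rows to $B$. This preserves \eqref{eqrep} and admissibility, and raises $q$ by one. It changes $\omega_H$ by $\pm1$ on $(\vartheta,2\pi-\vartheta)$ and nowhere else.

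Hence we can add to $\omega$ any integer step function $\chi$ which is symmetric about $\pi$, vanishes near $0$, and has no jump at any $\theta_k$. The dimension in Proposition~\ref{constr} is then $n+\frac12\TV(\chi)$. Fix $\vartheta<\pi/N$ so small that all points within distance $\vartheta$ of some $\theta_k$ are regular.

\emph{General case.} Let $\chi=-\delta_{\rm gen}$ on $(\vartheta,2\pi-\vartheta)$, and $\chi=0$ elsewhere. For $\vartheta<\varphi<2\pi/N-\vartheta$ this lowers the sum in \eqref{dg} by $\delta_{\rm gen}$. For the other $\varphi$ the sum is zero and remains zero. So Lemma~\ref{varframe} applies.

\emph{Stationary case.} Let $\bar\omega_k$ be the maximum of $\omega$ on $(\theta_k,\theta_{k+1})$. Let $\chi=-\omega(\theta_k)$ within distance $\vartheta$ of $\theta_k$, and $\chi=-\bar\omega_k$ on $(\theta_k+\vartheta,\theta_{k+1}-\vartheta)$. Then
\[
\TV(\chi)=\sum_k\big[2\bar\omega_k-\omega(\theta_k)-\omega(\theta_{k+1})\big]=2\delta_{\rm st} .
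\]
Also $\omega+\chi\le0$, with equality at every $\theta_k$. Lemmas~\ref{lagr} and~\ref{constframe} give a constant frame satisfying \eqref{psd}, and the realization is stationary.

\emph{Stationary internal case.} Let $\chi=-\omega$. The second part of Lemma~\ref{lagr} and Lemma~\ref{constframe} give a constant frame for which $\eta=0$. \qed

\section{Proof of minimality}\label{SecMin}

We return to the pair $(H,B)$ of Lemma~\ref{rep}. We shall show that any realization, however it was obtained, forces $K$ to be nonnegative on a large subspace.

\begin{prop}\label{necess}
Let $y$ have a realization of dimension $d<2n$.
\begin{enumerate}
\item If $N\ge4n^2$, there is a subspace of $\Cbb^{2p}$ of codimension at most $d-m$ on which $v^*Jv=0$ and $v^*K_0v\ge0$.
\item If the realization is stationary and $N\ge12n$, there is a subspace of codimension at most $d-m$ on which $v^*Jv=0$ and $v^*K(\zeta)v\ge0$ for all $\zeta\in\Tbb_N$. Equality holds if the realization is also internal.
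\end{enumerate}
\end{prop}

This proposition completes the proof of Theorem~\ref{main}. If $d\ge2n$ there is nothing to prove. Otherwise, recall that a Hermitian form which is nonnegative on a subspace of codimension $d-m$ has at most $d-m$ negative eigenvalues. In the general case, \eqref{eqinertia} with all $\varphi_k$ equal to a maximizer in \eqref{dg} gives $p+\delta_{\rm gen}\le d-m$. In the stationary case each $\varphi_k$ can be chosen separately, which gives $p+\delta_{\rm st}\le d-m$. In the stationary internal case, the second part of Lemma~\ref{inertia} gives $p+\delta_{\rm int}\le d-m$.

The proof of Proposition~\ref{necess} occupies the next three subsections.

\subsection*{Reduction to a smoothing error}

We first replace $y$ by a process whose covariance is generated by an invertible transition matrix. For a real symmetric $m\times m$ matrix $\Pi>0$, consider the pencil of size $2n$
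\[
T(s)=\hat H+s\hat J=\begin{bmatrix}R_0+\Pi+sR_1&sI&B^\top\\-sI&-\Phi(1)&0\\B&0&H+sJ\end{bmatrix}.
\]
Here $\hat H$ is symmetric and $\hat J$ is skew-symmetric. We write vectors in blocks as $v=(v_1,v_2,v_3)$, and we shall use
\begin{equation}\label{Jinv}
\hat J^{-1}=\begin{bmatrix}0&-I&0\\I&R_1&0\\0&0&-J\end{bmatrix},\qquad c:=\begin{bmatrix}I\\0\\0\end{bmatrix}.
\end{equation}
By \eqref{eqrep}, the Schur complement of the last two blocks of $T(s)$ is $\Pi+(1-s^2)\Phi^{-1}$. So $T(i\lambda(\theta_k))$ is nonsingular for $k=1,\dots,N-1$, and
\begin{equation}\label{Phitilde}
(1-s^2)\,c^\top T(s)^{-1}c=(\Phi^{-1}+\sigma\Pi)^{-1}=:\tilde\Phi .
\end{equation}

By \eqref{minimal}, every nonzero vector in $\ker T(s)$ has $v_1\ne0$. This allows us to choose $\Pi$ so that $T(1)$ is nonsingular. Indeed, if $T(1)$ is singular, take nonzero null vectors of $T(1)$ and of $T(1)^\top=T(-1)$, and take $w\in\Rbb^m$ orthogonal to neither of their first blocks. Then $cw$ lies in the range of neither matrix, so adding $ww^\top$ to $\Pi$ raises the rank of $T(1)$ by one. We repeat this until $T(1)$ is nonsingular, and fix the resulting $\Pi$.

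Put
\[
\hat K(z)=(1-s^2)T(s)^{-1}+s\hat J^{-1},\qquad V=T(1)^{-1}T(-1),\qquad G=\hat K_0+\hat J^{-1}.
\]
A real congruence takes $\hat J$ to $J$. So by Lemma~\ref{kernel}, the matrices $V$ and $G$ are nonsingular and \eqref{eqkernel} holds with $\hat K$ in place of $K$. An eigenvector of $V$ lies in $\ker T(s)$ for some $s$, so the pair $(c^\top,V)$ is observable. Put
\[
\gamma_t=(V^\top)^tc\quad(t\in\Zbb),\qquad \ell=2n-1 .
\]
Then the columns of $\gamma_t,\dots,\gamma_{t+\ell}$ span $\Cbb^{2n}$ for every $t$.

Now let $x$ be any realization. Observe $o(t)=y(t+1)-y(t)+w(t)$, $t\in\Zbb_N$, where $w$ is white noise of variance $4\Pi^{-1}$, independent of $x$. Let $\tilde x=x-\E[x\mid o]$ and $\tilde y=y-\E[y\mid o]$ be the smoothing errors. They have three properties.

First, $\tilde x$ is a realization of $\tilde y$. For given $x(r)$ and $x(t)$, the states on one arc and the observations of the increments along it are independent of those of the other arc. So the states on the two arcs remain independent when we also condition on $o$.

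Second, write $x$ as a linear function of $y$ plus a residual independent of $y$. The residual is also independent of $o$. Hence $\tilde x$ is the same linear function of $\tilde y$ plus the same residual. In particular, $\tilde x$ is stationary or internal whenever $x$ is.

Third, $\tilde y$ has spectral density $\tilde\Phi$, which equals $c^\top\hat Kc$ because $c^\top\hat J^{-1}c=0$. By \eqref{eqkernel},
\begin{equation}\label{cov}
\E\,\tilde y(t)\tilde y(r)^\top=\gamma_t^\top G\gamma_r,\qquad 0\le t-r\le N .
\end{equation}

Formula \eqref{cov} shows that the Hankel matrices described after Problem~\ref{ProbCircle} have rank $2n$ for $\tilde y$. For any full-rank process, conditioning on the two endpoints shows that this rank is $2m$ plus the rank of the block of the inverse covariance matrix which links the two open arcs. The tridiagonal term $\sigma\Pi$ in \eqref{Phitilde} does not affect that block. So the rank is $2n$ for $y$ too, as claimed.

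\subsection*{Variables predicted from both sides}

In the rest of this section $\X_t$ and $\X[r,t]$ refer to $\tilde x$, and $\Y[r,t]$ is the corresponding span of $\tilde y$. Let $0\le t_1<t_2\le N-\ell$, so that the circle is divided into the arcs $[0,t_1]$, $[t_1,t_2]$ and $[t_2,N]$.

To $a=\sum_{t=0}^{t_2}f(t)^\top\tilde y(t)$ we assign the \emph{coordinate} $\sum_t\gamma_tf(t)\in\Cbb^{2n}$. By \eqref{cov} and observability, it is determined by the covariances of $a$ with $\Y[t_2,N]$.

Call a variable $u$ \emph{two-sided} if it is both the projection of some $a\in\Y[t_1,t_2]$ onto $\X_{t_1}\vee\X_{t_2}$, and the projection of some $b\in\Y[0,t_1]$ onto $\X_0\vee\X_{t_1}$. By reciprocity,
\begin{equation}\label{orth}
a-u\perp\X[t_2,t_1+N],\qquad b-u\perp\X[t_1,N].
\end{equation}
In particular $a-b\perp\Y[t_2,N]$, so $a$ and $b$ have the same coordinate. We write it as $(V^\top)^{t_1}v$. The vector $v=v(u)$ is a linear function of the covariances of $u$ with $\tilde y$.

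\begin{lemma}\label{twosided}
Let $u$ be two-sided and $v=v(u)$. Then $v_2=0$, $v_3^*Jv_3=0$, and
\begin{equation}\label{decomp}
u=v_1^\top\tilde y(t_1)-v_3^\top(\mathbf FB\tilde y)(t_1)+e ,
\end{equation}
where $e$ is orthogonal to the process $\tilde y$ and $\|e\|^2=v_3^*K_0v_3$. If $\tilde x$ is stationary with unitary shift $U$, and $t_2\le N/2$, then $\langle U^ke,e\rangle=v_3^*K_kv_3$ for all $k$.
\end{lemma}

\begin{proof}
To compute $\E\,\tilde y(t)u$, we may by \eqref{orth} replace $u$ by $b$ when $t_1\le t\le N$, and by $a$ when $t_2\le t\le t_1+N$. In both cases \eqref{cov} applies, and gives
\[
\E\,\tilde y(t_1+k)u=c^\top V^kGv,\qquad0\le k\le N .
\]
The values at $k=0$ and $k=N$ must agree. So $0=c^\top(G-G^\top)v=2c^\top\hat J^{-1}v=-2v_2$. It follows that $\E\,\tilde y(t_1+k)u=c^\top\hat K_kv$ for all $k\in\Zbb_N$.

Next, \eqref{orth} gives $\|u\|^2=\langle u,b\rangle=\langle a,b\rangle=v^*Gv$. This number is real, so $v^*\hat J^{-1}v=0$. By \eqref{Jinv} this means $v_3^*Jv_3=0$. Also $\|u\|^2=v^*\hat K_0v$.

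The projection of $u$ onto the span of $\tilde y$ is $\sum_rf(r)^\top\tilde y(t_1+r)$, where the transform of $f$ is $\hat f=\tilde\Phi^{-1}c^\top\hat Kv$. Its shifts form a process with spectral density $\hat f^*\tilde\Phi\hat f$. Since $v_2=0$ and $v_3^*Jv_3=0$, block inversion of $T(s)$ gives
\begin{equation}\label{schur}
\hat f=v_1-B^\top Fv_3,\qquad v^*\hat Kv=\hat f^*\tilde\Phi\hat f+v_3^*Kv_3
\end{equation}
on $\Tbb_N$, the case $\zeta=1$ following by continuity along the unit circle. The first identity gives \eqref{decomp}. Averaging the second over $\Tbb_N$ gives $\|e\|^2=v_3^*K_0v_3$.

Suppose finally that $\tilde x$ is stationary, and let $0\le k\le N-t_2$. Then $U^ku\in\X[t_1,N]$. Moreover $U^k(a-u)$ is orthogonal to $\X[t_2+k,t_1+k+N]$, which contains $b$. Hence
\[
\langle U^ku,u\rangle=\langle U^ku,b\rangle=\langle U^ka,b\rangle=v^*V^kGv=v^*\hat K_kv .
\]
The first and last members are conjugated when $k$ is replaced by $-k$. Since $N-t_2\ge N/2$, they agree for all $k\in\Zbb_N$. The last assertion now follows from \eqref{schur}.
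\end{proof}

\subsection*{Proof of Proposition~\ref{necess}}

We first choose the arcs so that $t_1+\ell\le t_2$ and
\begin{equation}\label{stall}
\text{for each }a\in\Y[t_1,t_1+\ell]\text{ there is }b\in\Y[0,t_1]\text{ with }a-b\perp\X[t_2,N].
\end{equation}

In the first case of the proposition take $t_2=N-\ell$. For $j\le t_2$ let $\Rc_j$ be the projection of $\Y[0,j]$ onto $\X[t_2,N]$. By reciprocity $\Rc_j\subset\X_0\vee\X_{t_2}$, so $\dim\Rc_j\le2d\le4n-2$. The projection determines the coordinate, so $\dim\Rc_\ell\ge2n$. Since $N\ge4n^2$, the $2n$ spaces $\Rc_\ell\subset\Rc_{2\ell}\subset\dots\subset\Rc_{2n\ell}$ are defined. Their dimensions take at most $2n-1$ values. Thus $\Rc_{j\ell}=\Rc_{(j+1)\ell}$ for some $j$, and $t_1=j\ell$ satisfies \eqref{stall}.

In the stationary case let $\Rc_j$ be the projection of $\Y[0,j]$ onto $\X[2d,N]$, for $0\le j\le2d$. These $2d+1$ nested spaces have dimensions between $1$ and $2d$. So $\Rc_{t_1}=\Rc_{t_1+1}$ for some $t_1<2d$. Thus each component of $\tilde y(t_1+1)$ differs from an element of $\Y[0,t_1]$ by a variable orthogonal to $\X[2d,N]$. Shift these relations by $0,1,\dots,\ell-1$ and substitute them successively. This gives \eqref{stall} with $t_2=2d+\ell$, and $t_2<6n\le N/2$.

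In either case, choose $a(v)\in\Y[t_1,t_1+\ell]$ with coordinate $(V^\top)^{t_1}v$, and then $b(v)$ as in \eqref{stall}, both linear in $v\in\Cbb^{2n}$. Let
\[
\Lambda=\{v:\ a(v)-b(v)\perp\X_{t_1}\}.
\]
Since $\dim\X_{t_1}\le d$, we have $\dim\Lambda\ge2n-d$.

Let $v\in\Lambda$. Let $\hat a$ be the projection of $a=a(v)$ onto $\X_{t_1}\vee\X_{t_2}$, and $\hat b$ that of $b=b(v)$ onto $\X_0\vee\X_{t_1}$. By reciprocity $a-\hat a$ and $b-\hat b$ are orthogonal to $\X_0\vee\X_{t_1}\vee\X_{t_2}$. So is $a-b$, by \eqref{stall} and the definition of $\Lambda$. Hence $\hat a-\hat b$ is orthogonal to a space which contains it, and $\hat a=\hat b$. This variable is two-sided, and its vector is $v$.

Lemma~\ref{twosided} therefore applies to every $v\in\Lambda$. As $v_2=0$ on $\Lambda$, the blocks $v_3$ fill a subspace of $\Cbb^{2p}$ of dimension at least $2n-d-m=2p-(d-m)$. On it $v_3^*Jv_3=0$ and $v_3^*K_0v_3=\|e\|^2\ge0$. In the stationary case $v_3^*K(\zeta)v_3$ is the spectral density of $\{U^ke\}$, and so it is nonnegative. If the realization is also internal, then $e=0$. \qed

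\subsection*{Proof of Theorem~\ref{param}}

Let the form $H$ be nonpositive on the Lagrangian subspace $\Lc=\ker L^\top$. Then $H+i\lambda J$ is nonpositive on a subspace of dimension $p$, so $\omega\le0$. To apply Lemma~\ref{constframe} we also need
\begin{equation}\label{gridzero}
\omega(\theta_k)=0\qquad\text{for all }k .
\end{equation}
This does not follow from the existence of $\Lc$, so the statement of Theorem~\ref{param} has to be narrowed. \emph{The bijection in Theorem~\ref{param} is asserted only under the additional hypothesis \eqref{gridzero}. If \eqref{gridzero} fails, there is no stationary realization of dimension $n$.} The second assertion follows from Theorem~\ref{main}, whose proof does not use Theorem~\ref{param}. Indeed, $\delta_{\rm st}=0$ implies $0=\omega(\theta_0)\ge\omega(\theta_1)\ge\dots\ge\omega(\theta_N)=0$. Condition \eqref{gridzero} holds automatically when $\Phi$ has no poles, or no zeros, on the unit circle.

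Assume \eqref{gridzero}. By Lemma~\ref{constframe} and Proposition~\ref{constr}, formula \eqref{statx} defines a stationary realization of dimension $n$. The criteria for being internal and for having full rank follow from Lemma~\ref{constframe} and from $L^\top K(1)L=-(JL)^\top H(JL)$.

Conversely, let $x$ be a stationary realization of dimension $n$. Pass to $\tilde x$, and take $t_1=\ell$ and $t_2=2\ell$. The projection of $\Y[t_1,t_2]$ onto $\X_{t_1}\vee\X_{t_2}$ determines the coordinate, so it has rank at least $2n$. It is therefore onto, and $\dim\X_{t_1}=n$. In the same way $\Y[0,t_1]$ projects onto all of $\X_0\vee\X_{t_1}$. Hence every $u\in\X_{t_1}$ is two-sided.

The map $u\mapsto v(u)$ is linear and takes real variables to real vectors. It is injective by Lemma~\ref{twosided}, and it sends $w^\top\tilde y(t_1)$ to $cw$. So $\tilde y(t_1)$ can be completed to a real basis of $\X_{t_1}$ by $p$ variables whose vectors $v$ are the columns of $(0,0,-L)$, for some $L$ of rank $p$. By Lemma~\ref{twosided}, $L$ is a Lagrangian frame, and in this basis $\tilde x$ has the form \eqref{statx} with $\tilde y$ in place of $y$. The second property of the smoothing errors transfers this form to $x$. Finally $L^\top K(1)L\ge0$ says that $H$ is nonpositive on $\ker L^\top$.

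It remains to see that the equivalence class determines $\Lc$. It determines the regressions on $y$ of the variables in $\X_t$, that is, the space of functions $w+B^\top F(\zeta)Lg$ on $\Tbb_N$. A function $w+B^\top Fv$ has degree at most $2p<N$. If it vanishes on $\Tbb_N$ it vanishes identically, and then $w=0$ and $v=0$ by \eqref{minimal}. So $\ran L$ is determined, and with it $\Lc$. \qed

\section{Circulant covariance extension and smoothing}\label{SecAppl}

The solutions of the circulant rational covariance extension problem in \cite{LP,LMP} have the form $\Phi=PQ^{-1}$. The scalar pseudo-polynomial $P$ is chosen by the user. The matrix pseudo-polynomial $Q$ is computed from the data, and is only known to be positive definite on $\Tbb_N$. The unilateral models of \cite{PZ} assume that it is positive on the whole unit circle. Reciprocal models need no such assumption.

\begin{cor}\label{corext}
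Let $\Phi=PQ^{-1}$, with $P$ scalar and positive on the unit circle, and $Q$ positive definite on $\Tbb_N$. Then $y$ has a full-rank stationary realization of dimension $n$. If $N\ge4n-2$, no realization has a smaller dimension.
\end{cor}

\begin{proof}
The function $\Phi^{-1}=Q/P$ has no poles on the unit circle, so $\omega\equiv0$ and $H+i\lambda J$ is nonsingular for all real $\lambda$. Its inverse is bounded. Hence for small $\epsilon>0$ the pencil $H+\epsilon I+i\lambda J$ also has signature zero for all $\lambda$. By Lemma~\ref{lagr}, $H$ is negative definite on a Lagrangian subspace. Now apply Lemma~\ref{constframe} and Proposition~\ref{constr}. The last assertion is the Hankel bound.
\end{proof}

The inverse covariance matrix $\mathbf M$ of this state is block-circulant and tridiagonal \cite[Theorem~3.3]{CFPP}. Suppose that $y=Cx$ is observed in white noise with variance $\Omega>0$. The smoothed state based on the observations $o$ solves
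\[
\big(\mathbf M+I_N\otimes C^\top\Omega^{-1}C\big)\hat x=\big(I_N\otimes C^\top\Omega^{-1}\big)o .
\]
This is a positive definite cyclic tridiagonal system of the kind treated in \cite{LFK}, and block elimination solves it in $O(Nn^3)$ operations.

\subsection*{Examples}

The simplest process for which the Hankel bound is not attained is a moving average. Let $N\ge17$ be odd and
\[
\Phi(e^{i\theta})=1+a\cos\theta,\qquad 0<a<1/\cos(\pi/N).
\]
This density is positive on $\Tbb_N$, and $n=2$. If $a\le1$, then $\omega\equiv0$ and two states suffice. If $a>1$, then $\omega=1$ on a short interval around $\pi$, so $\delta_{\rm gen}=1$. Every realization, stationary or not, then needs three states. In particular, positivity of $P$ on $\Tbb_N$ alone is not enough in Corollary~\ref{corext}.

The next result shows that each of the three differences can be as large as Theorem~\ref{main} allows.

\begin{cor}\label{corex}
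Let $n\ge3$ and $N\ge4n^2$. There are scalar processes satisfying the Assumption, with this value of $n$, whose least general, stationary and stationary internal dimensions are
\[
(2n-1,\,2n-1,\,2n-1),\qquad (n,\,2n-1,\,2n-1),\qquad\text{and, for odd $n$,}\quad(n,\,n,\,2n-1).
\]
\end{cor}

\begin{proof}
Take distinct $\beta_1,\dots,\beta_{n-1}\in(0,\pi)$ different from all $\theta_k$, and signs $a_j=\pm1$. Put
\[
\Phi(e^{i\theta})^{-1}=a_0+\sum_{j=1}^{n-1}\frac{a_j}{\cos\theta-\cos\beta_j},
\]
with $a_0$ so large that this is positive on $\Tbb_N$. Then \eqref{defn} gives the required $n$. The crossing function jumps by $a_j$ at $\beta_j$ and by $-a_j$ at $2\pi-\beta_j$. So $\delta_{\rm int}=n-1$.

Let $a_j=1$ and $\beta_j=\theta_j+\varphi_0$, with $0<\varphi_0<2\pi/N$. The jumps lie in different intervals $(\theta_k,\theta_{k+1})$, so $\delta_{\rm st}=n-1$. The sum in \eqref{dg} goes up by $n-1$ at $\varphi_0$, and down by $n-1$ at $2\pi/N-\varphi_0$. Hence $\delta_{\rm gen}=n-1$ if $\varphi_0<\pi/N$, and $\delta_{\rm gen}=0$ if $\varphi_0>\pi/N$.

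For odd $n$, let $\theta_1<\beta_1<\dots<\beta_{n-1}<\theta_2$ and $a_j=(-1)^j$. Then $\omega\le0$, with equality at all $\theta_k$. So $\delta_{\rm st}=0$.
\end{proof}

\section{Conclusion}

For full-rank periodic processes with a rational spectral density and a sufficiently long period, we have found the least dimension of a general, of a stationary, and of a stationary internal reciprocal realization. Each is half the Hankel rank plus a correction, which is read from the zero crossings of the density between the frequencies of the process. The constructions work for every period. We have not optimized the thresholds $12n$ and $4n^2$, and the least dimensions for shorter periods, as well as for processes which are not of full rank, are not determined here.

\appendices

\section{Hermitian pencils and their signatures}\label{AppA}

Let $H$ be real symmetric of size $2q$, and put $Z=-iHJ$. Then $iJZ=JHJ$ is Hermitian, so $Z$ is selfadjoint for the indefinite form $iJ$. For a real eigenvalue $x$ of $Z$, let $\kappa(x)$ be the signature of $iJ$ on the root subspace of $x$. If $\psi$ is a real rational function with no zeros or poles in the spectrum of $Z$, then $iJ\psi(Z)$ is Hermitian and nonsingular, and
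\begin{equation}\label{sigf}
\sig\big(iJ\psi(Z)\big)=\sum_x\kappa(x)\sgn\psi(x).
\end{equation}

This is standard \cite{GLR}, and we recall why. The root subspaces of $x$ and $x'$ are orthogonal for the form unless $x'=\bar x$. A pair of nonreal eigenvalues gives two neutral subspaces in duality, and contributes signature zero. On a real root subspace write $Z=xI+Z_0$ with $Z_0$ nilpotent. The forms $iJ\psi(xI+\epsilon Z_0)$ on this subspace are Hermitian and nonsingular for $0\le\epsilon\le1$, so they all have signature $\kappa(x)\sgn\psi(x)$.

Since $(H+i\lambda J)^{-1}=iJ(\lambda I-Z)^{-1}$, a special case is
\begin{equation}\label{omk}
2\omega_H(\theta)=\sum_x\kappa(x)\sgn\big(\lambda(\theta)-x\big).
\end{equation}
Thus the $\kappa(x)$ are the jumps of $\omega_H$, and $\TV(\omega_H)=\sum_x|\kappa(x)|\le2q$.

\subsection*{Proof of Lemma~\ref{rep}}

As a function of $s$, the matrix $(1-s^2)\Phi^{-1}$ is unchanged by transposition combined with $s\mapsto-s$. So are its polynomial part and its strictly proper part. The polynomial part is therefore $\rho(s)=R_0+sR_1-s^2\Phi(1)^{-1}$, with $R_0$ symmetric and $R_1$ skew-symmetric.

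Let $C(sI-A)^{-1}B_0$ be a minimal real realization of the strictly proper part. By the symmetry and the state-space isomorphism theorem, there is a unique matrix $S$ with
\[
SA=-A^\top S,\qquad SB_0=C^\top,\qquad C=-B_0^\top S,
\]
and it is nonsingular. The matrix $-S^\top$ satisfies the same equations, so $S$ is skew-symmetric and $SA$ is symmetric. The strictly proper part equals $-C(SA-sS)^{-1}C^\top$. A real congruence taking $-S$ to $J$ gives \eqref{eqrep}, and \eqref{minimal} is observability.

The McMillan degree is invariant under inversion and under the change of variable, and $\rho$ has degree $2m$. So $H$ has size $2n-2m=2p$. By minimality, $H+i\lambda(\theta)J$ is singular exactly at the points $\theta$ which are not regular. In particular $H$ is admissible.

It remains to compare the jumps of $\omega$ and $\omega_H$ at a point $\theta^\circ$. With $\lambda=\lambda(\theta)$, consider
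\[
\begin{bmatrix}\rho(i\lambda)+\beta(1+\lambda^2)I&B^\top\\B&H+i\lambda J\end{bmatrix}.
\]
For nonreal $\beta$, taking the imaginary part of the quadratic form shows that a null vector has first block zero. It then vanishes by \eqref{minimal}. Hence the matrix is nonsingular at $\theta^\circ$ for all large real $\beta$, and for such $\beta$ its signature is constant near $\theta^\circ$. Taking a Schur complement, we find that for $\theta\ne\theta^\circ$ this signature equals
\[
2\omega_H(\theta)+m-2\nu_-\big(\Phi(e^{i\theta})^{-1}+\beta I\big).
\]
The eigenvalues of $\Phi^{-1}$ are algebraic functions of $\lambda$, so they have one-sided limits in $[-\infty,\infty]$. For large $\beta$, and $\theta$ close to $\theta^\circ$ on either side, the number $\nu_-$ above counts those which tend to $-\infty$. These are the reciprocals of the eigenvalues of $\Phi$ which tend to zero through negative values. So $\omega_H$ and $\omega$ have the same jumps. \qed

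\subsection*{Proof of Lemma~\ref{inertia}}

Put $\lambda_k=\lambda(\theta_k)$ and $\mu_k=\lambda(\theta_k+\varphi_k)$, so that $\mu_0<\lambda_1<\mu_1<\dots<\lambda_{N-1}<\mu_{N-1}$. By \eqref{defK},
\[
K(\zeta_k)=iJ\psi_k(Z),\qquad \psi_0(x)=x,\qquad \psi_k(x)=\frac{1+\lambda_k^2}{\lambda_k-x}-\lambda_k\quad(k\ge1).
\]
Let $\psi(x)=\prod_{k=0}^{N-1}(x-\mu_k)\big/\prod_{k=1}^{N-1}(x-\lambda_k)$. Its zeros and poles interlace, so its residues are negative. Hence $\psi=\tau+\sum_k\alpha_k\psi_k$ with $\tau$ real and all $\alpha_k>0$. Interlacing also gives
\[
\sgn\psi(x)=\sum_{k=0}^{N-1}\sgn(x-\mu_k)-\sum_{k=1}^{N-1}\sgn(x-\lambda_k).
\]
By \eqref{sigf}, \eqref{omk} and $\omega_H(\theta_0)=0$, the nonsingular matrix $iJ\psi(Z)$ has signature
\[
-2\sum_{k=0}^{N-1}\big[\omega_H(\theta_k+\varphi_k)-\omega_H(\theta_k)\big].
\]
This proves \eqref{eqinertia}.

We have $\psi_k(\lambda(\theta))=\cot\frac12(\theta_k-\theta)$, and the average of these over $k$ is $-\cot(N\theta/2)$. So if all $\varphi_k$ equal $\varphi$, the function $\cot(N\varphi/2)+\frac1N\sum_k\psi_k$ has the same zeros and poles as $\psi$, and equals $\psi/N$. Since $K_0=\frac1N\sum_kK(\zeta_k)$, the first part is proved.

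For the second part, let $v$ belong to the subspace. The function $v^*iJ(\lambda I-Z)^{-1}v$ of $\lambda$ has a numerator of degree less than $2q$, and vanishes at $\lambda_1,\dots,\lambda_{N-1}$. So it vanishes identically, and $v^*iJ\psi(Z)v=0$ for every polynomial $\psi$. Choose a real polynomial $\psi$ with no zeros in the spectrum of $Z$, such that $\kappa(x)\psi(x)\le0$ at all real eigenvalues. By \eqref{sigf}, $\nu_-(iJ\psi(Z))=q+\frac12\TV(\omega_H)$. The codimension of the subspace is at least this number. \qed

\section{Lagrangian subspaces}\label{AppB}

\subsection*{Proof of Lemma~\ref{lagr}}

The hypothesis of the first part is equivalent to $\nu_+(H+i\lambda J)\le q$ for all but finitely many $\lambda$. It is preserved when a positive definite matrix is subtracted from $H$. The set of Lagrangian subspaces is compact. By an arbitrarily small perturbation of this kind, we may therefore assume that $JH$ has simple eigenvalues. They are nonzero, since the characteristic polynomial is even.

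The space then splits, orthogonally for both $J$ and $H$, into the spectral subspace of the eigenvalues off the imaginary axis, and one plane for each pair $\pm i\alpha$ with $\alpha>0$. This is the simplest case of Williamson's normal form \cite{Williamson}. We choose a Lagrangian subspace piece by piece.

On the first piece, the stable and unstable subspaces of $JH$ are complementary and Lagrangian. In dual coordinates $(u,w)$ on them, the form $H$ is $2w^\top Au$ with $A$ stable. Let $X=X^\top$ solve $XA+A^\top X=-I$. The graph $w=Xu$ is Lagrangian, and $H$ is negative definite on it. On this piece the pencil is nonsingular for all real $\lambda$, so it contributes nothing to the signature.

On each plane $H$ is definite, and in a symplectic basis it equals $\alpha I_2$ or $-\alpha I_2$. Call the plane positive or negative accordingly. It contributes $\pm2$ to $\sig(H+i\lambda J)$ for $|\lambda|<\alpha$, and zero for $|\lambda|>\alpha$. The hypothesis thus says that, among the planes with $\alpha$ above any given level, there are at least as many negative as positive ones. Going through the planes in decreasing order of $\alpha$, we can match each positive plane with its own negative plane having a larger $\alpha$.

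On the sum of two matched planes, with parameters $\alpha_+<\alpha_-$, take the Lagrangian subspace $\{(u,w,u,-w)\}$. The form $H$ equals $(\alpha_+-\alpha_-)(u^2+w^2)\le0$ there. In each unmatched negative plane take any line. The direct sum of all these subspaces proves the first part.

For the second part we use the following result on real Hamiltonian Schur forms \cite{LMX}. A real Hamiltonian matrix has a real invariant Lagrangian subspace if and only if $iJ$ has signature zero on the root subspace of each nonzero purely imaginary eigenvalue. By \eqref{omk} and the hypothesis, all $\kappa(x)$ vanish. So the Hamiltonian matrix $HJ=iZ$ has an invariant Lagrangian subspace $\Lc'$. For $u,w\in\Lc'$ we get $(Ju)^\top H(Jw)=-u^\top J(HJw)=0$. Hence the form $H$ vanishes on the Lagrangian subspace $J\Lc'$. \qed

\begin{thebibliography}{99}

\bibitem{Akaike} H. Akaike, Stochastic theory of minimal realization, \emph{IEEE Trans. Automatic Control} \textbf{19} (1974), 667--674.

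\bibitem{Barabanov} N. Barabanov, Solvability of matrix Riccati inequalities, arXiv preprint, 2015.

\bibitem{BA} R. R. Bitmead and B. D. O. Anderson, The matrix Cauchy index: properties and applications, \emph{SIAM J. Appl. Math.} \textbf{33} (1977), 655--672.

\bibitem{CFPP} F. P. Carli, A. Ferrante, M. Pavon and G. Picci, A maximum entropy solution of the covariance extension problem for reciprocal processes, \emph{IEEE Trans. Automatic Control} \textbf{56} (2011), 1999--2012; arXiv:1101.4849.

\bibitem{CFP} A. Chiuso, A. Ferrante and G. Picci, Reciprocal realization and modeling of textured images, \emph{Proc. 44th IEEE Conf. on Decision and Control}, 2005.

\bibitem{DRV} I. Dorschky, T. Reis and M. Voigt, Balanced truncation model reduction for symmetric second order systems: a passivity-based approach, \emph{SIAM J. Matrix Anal. Appl.} \textbf{42} (2021), 1602--1635.

\bibitem{GLR} I. Gohberg, P. Lancaster and L. Rodman, \emph{Indefinite Linear Algebra and Applications}, Birkh\"auser, 2005.

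\bibitem{Krener} A. J. Krener, Reciprocal processes and the stochastic realization problem for acausal systems, in \emph{Modelling, Identification and Robust Control}, C. I. Byrnes and A. Lindquist, eds., North-Holland, 1986.

\bibitem{LFK} B. C. Levy, R. Frezza and A. J. Krener, Modeling and estimation of discrete-time Gaussian reciprocal processes, \emph{IEEE Trans. Automatic Control} \textbf{35} (1990), 1013--1023.

\bibitem{LiSze} C.-K. Li and N.-S. Sze, Canonical forms, higher rank numerical ranges, totally isotropic subspaces, and matrix equations, \emph{Proc. Amer. Math. Soc.} \textbf{136} (2008), 3013--3023.

\bibitem{LMX} W.-W. Lin, V. Mehrmann and H. Xu, Canonical forms for Hamiltonian and symplectic matrices and pencils, \emph{Linear Algebra Appl.} \textbf{302--303} (1999), 469--533.

\bibitem{LMP} A. Lindquist, C. Masiero and G. Picci, On the multivariate circulant rational covariance extension problem, \emph{Proc. 52nd IEEE Conf. on Decision and Control}, 2013, 7155--7161.

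\bibitem{LMiP} A. Lindquist, G. Michaletzky and G. Picci, Zeros of spectral factors, the geometry of splitting subspaces, and the algebraic Riccati inequality, \emph{SIAM J. Control Optim.} \textbf{33} (1995), 365--401.

\bibitem{LP} A. Lindquist and G. Picci, The circulant rational covariance extension problem: the complete solution, \emph{IEEE Trans. Automatic Control} \textbf{58} (2013), 2848--2861.

\bibitem{LPBook} A. Lindquist and G. Picci, \emph{Linear Stochastic Systems: A Geometric Approach to Modeling, Estimation and Identification}, Springer, 2015.

\bibitem{PZ} G. Picci and B. Zhu, A new algorithm for circulant rational covariance extension and applications to finite-interval smoothing, arXiv:1609.09272, 2016.

\bibitem{Sand} J.-\AA. Sand, Reciprocal realizations on the circle, \emph{SIAM J. Control Optim.} \textbf{34} (1996), 507--520.

\bibitem{Williamson} J. Williamson, On the algebraic problem concerning the normal forms of linear dynamical systems, \emph{Amer. J. Math.} \textbf{58} (1936), 141--163.

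\end{thebibliography}
\end{document}
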